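# Level sets of saddle points of middle Morse index can have arbitrary topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level set methods for a saddle point of Morse index $m$ use the fact that its sublevel set looks like that of a quadratic form. We ask whether the curvature of the critical level set forces this picture. We consider homogeneous functions on $\mathbb R^{2m}$ whose Hessian is invertible, of index $m$, at every nonzero point of that level set. For every even $m$, these functions have infinitely many topological types. When $m\ge4$ the examples are polynomials, and when $m=8,12,16,\dots$ they realize every finitely presented group. Hence the hyperbolic projective hypersurfaces of Arnold have unbounded topology in each of $\mathbb{RP}^7,\mathbb{RP}^{11},\dots$. When $m=2$ we find knotted tori of negative extrinsic curvature in the 3-sphere. We also prove a restriction on the Betti numbers in the simply connected case, and show that it is the only one when $m=8$.

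## 1. Introduction

A critical point of $f:\mathbb R^n\to\mathbb R$ is *nondegenerate of Morse index $m$* if the Hessian there is invertible and has $m$ negative eigenvalues. Near such a point, the set where $f$ lies below the critical value is a cone over an unknotted, thickened $(m-1)$-sphere. This sphere links a subspace of codimension $m$, which is the situation of the multidimensional mountain pass theorem [Ra].

Lewis and Pang [LP] for $m=1$, and Pang [Pa] for general $m$, turned this picture into algorithms. The method of [Pa] cuts the level sets of $f$ with $m$-dimensional affine spaces and looks for a small section. Its local analysis compares $f$ with a quadratic form. To go beyond that comparison, one would like a local condition on the level set that implies the linking picture.

There is a natural candidate. A degenerate critical point is modeled by the leading homogeneous part of the function. We can require this part to have a Hessian of index $m$ at all other points of its critical level set. We call such a function a *conical saddle of index $m$* (Definition 2.1). For $m=1$ and $n\ge4$ the condition works: by a theorem of do Carmo and Warner [dCW], the sublevel set is a convex cone.

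For larger $m$ we meet a question of Arnold [Ar]. The condition says that the level set cuts the unit sphere in a *hyperbolic hypersurface*, one whose second fundamental form is nondegenerate and indefinite. Arnold conjectured that hyperbolic hypersurfaces of projective space behave like quadrics. In particular, they should separate two projective subspaces of complementary dimensions. Khovanskii and Novikov proved this for convex-concave bodies in $\mathbb{RP}^3$ [KN1], and studied affine versions [KN2].

Isoparametric families, such as those of Ferus, Karcher and Münzner [FKM], contain hyperbolic hypersurfaces that are not quadrics. Their total mod 2 Betti number is at most $12$ [Mü]. They therefore leave open whether each dimension has only a short list of topological types.

We show that there is no such list when $n=2m$ and $m$ is even.

- In Sections 3 and 4 we turn an **arbitrary** compact domain $A$ with connected boundary into a polynomial conical saddle. Its sublevel set is the cone over $A\times X$, where $X$ is a fixed manifold (Theorem 4.1). The allowed dimension of $A$ is governed by the Radon–Hurwitz number of $m$, and no curvature assumption on $\partial A$ is needed.
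- In Section 5 we prove that the Poincaré polynomial of a simply connected, antipodally symmetric example is divisible by that of $\mathbb S^{m-1}$ (Theorem 5.1). This determines all such examples up to isotopy when $m=4$, and all their possible Betti numbers when $m=8$.
- In Section 6 we show that conical saddles of index $2$ in four variables can be **knotted** (Theorem 6.2). For these, every affine plane meets every superlevel set in an unbounded set. In contrast, closed embedded minimal surfaces in $\mathbb S^3$ are unknotted [La].

The first construction pulls a hypersurface back by the quadratic map of a Clifford system. The systems come from [FKM], and Radeschi [Rd] used this map to pull back Riemannian foliations. Preimages under Hopf maps were studied by Pinkall [Pi] for curves, and by Miyaoka and Ozawa [MO] for Dupin hypersurfaces. What we add is that the preimage of *every* hypersurface is hyperbolic. For curves in $\mathbb S^2$ this is the familiar flatness of Hopf tori. Section 5 uses a standard integral transform of sheaves [KS].

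## Notation

- $\mathrm{lev}_{\le l}f$ is the set $\{x\mid f(x)\le l\}$, and $\mathrm{lev}_{\ge l}f$ is defined similarly.
- $\mathbb S^{n-1}$ is the unit sphere of $\mathbb R^n$.
- $\Sigma_f=\mathbb S^{n-1}\cap f^{-1}(0)$ and $D_f=\mathbb S^{n-1}\cap\mathrm{lev}_{\le0}f$.
- A *domain* is a compact smooth submanifold of full dimension, with boundary.
- $\rho(m)$ is the Radon–Hurwitz number. If $m=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, then $\rho(m)=8a+2^b$.

## 2. Conical saddles

**Definition 2.1.** (Conical saddle) Let $f:\mathbb R^n\to\mathbb R$ be smooth away from $\mathbf 0$ and positively homogeneous of degree $d\ge2$. We call $f$ a *conical saddle of index $m$* if

(a) $\Sigma_f$ is nonempty and connected, and

(b) at every $x\in\Sigma_f$, the Hessian $\nabla^2f(x)$ is invertible and has exactly $m$ negative eigenvalues.

The model is $|u|^2-|v|^2$ on $\mathbb R^{n-m}\times\mathbb R^m$, for $2\le m\le n-2$. There $D_f$ is a tubular neighborhood of a great $(m-1)$-sphere.

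**Lemma 2.2.** (Geometric meaning) *Condition (b) holds at $x\in\Sigma_f$ if and only if $\nabla f(x)\neq\mathbf 0$ and the restriction of $\nabla^2f(x)$ to $\{x,\nabla f(x)\}^\perp$ is nondegenerate with $m-1$ negative eigenvalues.*

*Proof.* Put $H=\nabla^2f(x)$. Euler's identity gives $Hx=(d-1)\nabla f(x)$ and $x^THx=0$. If $\nabla f(x)=\mathbf 0$, then $H$ is singular. Otherwise $x$ is a null vector of $H$ whose $H$-orthogonal complement is $\nabla f(x)^\perp$. So $H$ is the direct sum of a form of signature $(1,1)$ and the form it induces on $\nabla f(x)^\perp/\mathbb Rx$. ∎

The restricted Hessian is a nonzero multiple of the second fundamental form of $\Sigma_f$. Thus, when $0$ is a regular value of $f$ on the sphere, condition (b) depends only on $D_f$. If $f$ is even and $n=2m\ge4$, then $\Sigma_f/\{\pm1\}$ is a closed connected embedded hyperbolic hypersurface of $\mathbb{RP}^{2m-1}$, of signature $(m-1,m-1)$.

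By Euler's identity, the origin is the only critical point of a conical saddle. Since $\mathrm{lev}_{\le0}f$ is the cone over $D_f$, its critical groups are

$$C_j(f,\mathbf 0)=H_j(\mathrm{lev}_{\le0}f,\ \mathrm{lev}_{\le0}f\setminus\{\mathbf 0\})=\widetilde H_{j-1}(D_f).\tag{2.1}$$

## 3. A nondegeneracy property of Clifford systems

**Definition 3.1.** (Clifford system) Let $r\ge1$. Symmetric matrices $P_0,\dots,P_r\in\mathbb R^{2m\times2m}$ form a *Clifford system* if $P_iP_j+P_jP_i=2\delta_{ij}I$. We write $P_w=\sum_iw_iP_i$ for $w\in\mathbb R^{r+1}$, and

$$Q(x)=(x^TP_0x,\dots,x^TP_rx).$$

The defining relations give

$$P_vP_w+P_wP_v=2\langle v,w\rangle I,\qquad P_wP_vP_w=2\langle v,w\rangle P_w-|w|^2P_v.\tag{3.1}$$

For $w\ne\mathbf 0$, the matrix $P_w$ has eigenvalues $\pm|w|$. Each has multiplicity $m$, because $P_w$ anticommutes with an invertible matrix. Since $x^TP_wx=\langle w,Q(x)\rangle$, the map $Q$ sends $\mathbb S^{2m-1}$ into the closed unit ball.

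By the Radon–Hurwitz theorem, if $r\le\rho(m)$ there are anticommuting skew-symmetric orthogonal matrices $E_1,\dots,E_{r-1}$ of size $m$. They give the Clifford system with

$$Q(u,v)=\big(|u|^2-|v|^2,\ 2\langle u,v\rangle,\ 2\langle E_1u,v\rangle,\dots,2\langle E_{r-1}u,v\rangle\big).\tag{3.2}$$

When $r=m\in\{2,4,8\}$, this is the Hopf fibration $\mathbb S^{2m-1}\to\mathbb S^m$.

The next lemma is the key step. Its hypothesis does not involve the second derivatives of $\phi$.

**Lemma 3.2.** (The index does not depend on curvature) *Let $\phi:\mathbb R^{r+1}\to\mathbb R$ be smooth, and put*

$$g(z)=|z|^2\,\phi\big(Q(z)/|z|^2\big).$$

*Let $x$ be a unit vector, $y=Q(x)$ and $\nu=\nabla\phi(y)$. Suppose that $\phi(y)=0$ and $|\langle\nu,y\rangle|<|\nu|$. Then $\nabla^2g(x)$ is invertible and has exactly $m$ negative eigenvalues.*

*Proof.* Put $c=\langle\nu,y\rangle$ and $T=P_\nu-cI$. Since $|c|<|\nu|$, the matrix $T$ has $m$ eigenvalues of each sign, and

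$$T^{-1}=\frac{P_\nu+cI}{|\nu|^2-c^2}.$$

Let $R(z)=Q(z)-|z|^2y$ and $B=\nabla^2\phi(y)$. Then $R(x)=\mathbf 0$ and $\langle\nu,R(z)\rangle=z^TTz$. Expanding $\phi$ at $y$ gives

$$g(z)=z^TTz+\tfrac12R(z)^TBR(z)+O(|z-x|^3).$$

Let $S$ be the matrix with columns $(P_i-y_iI)x$. The derivative of $R$ at $x$ is $2S^T$, so

$$\nabla^2g(x)=2T+4SBS^T.$$

**Claim: $S^TT^{-1}S=0$.** Fix $w\in\mathbb R^{r+1}$ and put $b=\langle w,y\rangle$, so that $Sw=(P_w-bI)x$. By (3.1),

$$
\begin{aligned}
x^TP_w(P_\nu+cI)P_wx&=2\langle\nu,w\rangle b-|w|^2c+c|w|^2,\\
x^TP_w(P_\nu+cI)x&=\langle\nu,w\rangle+bc,\\
x^T(P_\nu+cI)x&=2c.
\end{aligned}
$$

Therefore

$$(Sw)^T(P_\nu+cI)(Sw)=2\langle\nu,w\rangle b-2b\big(\langle\nu,w\rangle+bc\big)+2b^2c=0.$$

The matrix $S^TT^{-1}S$ is symmetric, so the claim follows.

For every real $s$, we now have

$$\det(2T+4sSBS^T)=\det(2T)\det(I+2sBS^TT^{-1}S)=\det(2T).$$

No eigenvalue crosses zero as $s$ goes from $0$ to $1$. Hence $\nabla^2g(x)$ has the signature of $T$. ∎

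We also need the fibers of $Q$, which are known (see [Rd]). Suppose that $r\le m-2$, and put

$$X_{m,r}=\mathbb S^{2m-1}\cap Q^{-1}(\mathbf 0).$$

By (3.2), this set consists of the pairs $(u,v)$ with $|u|=|v|=1/\sqrt2$ and $v\perp u,E_1u,\dots,E_{r-1}u$. It is an $\mathbb S^{m-r-1}$-bundle over $\mathbb S^{m-1}$. In particular it is a closed $(m-r-2)$-connected manifold.

**Lemma 3.3.** (Product structure) *The map $(y,x)\mapsto(I+P_y)^{1/2}x$ is a diffeomorphism from $\{|y|<1\}\times X_{m,r}$ onto $\mathbb S^{2m-1}\cap\{|Q|<1\}$. It turns $Q$ into the first projection.*

*Proof.* Write $G=(I+P_y)^{1/2}=\alpha I+P_v$, where $y=2\alpha v$, $\alpha^2+|v|^2=1$ and $\alpha>|v|$. By (3.1),

$$(\alpha I\pm P_v)P_w(\alpha I\pm P_v)=(\alpha^2-|v|^2)P_w+2\langle v,w\rangle P_v\pm2\alpha\langle v,w\rangle I.\tag{3.3}$$

If $x\in X_{m,r}$, then $|Gx|^2=x^T(I+P_y)x=1$. The upper sign in (3.3) gives $Q(Gx)=y$.

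Conversely, let $|z|=1$ and $Q(z)=y$. Then

$$|G^{-1}z|^2=\frac{z^T(I-P_y)z}{1-|y|^2}=1.$$

The matrix $G^{-1}$ is a multiple of $\alpha I-P_v$. With the lower sign, the quadratic form (3.3) takes at $z$ the value $2\alpha\langle v,w\rangle(\alpha^2+|v|^2-1)=0$. So $G^{-1}z\in X_{m,r}$. Both maps are smooth. ∎

## 4. Saddles with prescribed topology

**Theorem 4.1.** (Arbitrary domains) *Let $A$ be a domain with connected boundary, and suppose we are in one of the following cases.*

*(i) $A\subset\mathbb R^{r+1}$, where $1\le r\le\min\{\rho(m),m-2\}$. Put $X=X_{m,r}$.*

*(ii) $A\subset\mathbb R^m$, where $m\in\{4,8\}$. Put $X=\mathbb S^{m-1}$.*

*Then there is a homogeneous polynomial $f$ of even degree on $\mathbb R^{2m}$ that is a conical saddle of index $m$, and a diffeomorphism*

$$(D_f,\Sigma_f)\cong(A\times X,\ \partial A\times X).$$

*This diffeomorphism carries the antipodal map to the antipodal map of the factor $X$.*

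*Proof.* (i) Scale $A$ into the open unit ball. Choose a smooth function $\phi$ that has $0$ as a regular value and satisfies $A=\mathrm{lev}_{\le0}\phi$. Replace $\phi$ by a polynomial that is $\mathcal C^1$-close to it on the closed unit ball. Inside that ball, this changes $\mathrm{lev}_{\le0}\phi$ only by a small isotopy.

At every zero $y$ of $\phi$ in the ball, we have $|y|<1$ and $\nabla\phi(y)\ne\mathbf 0$. So Lemma 3.2 applies at every point of $\Sigma_g$. Let $e=\deg\phi$ and

$$f(z)=|z|^{2e}\phi\big(Q(z)/|z|^2\big).$$

This is a homogeneous polynomial of degree $2e$ that agrees with $g$ on the sphere. By Lemma 2.2, it satisfies condition (b) of Definition 2.1. Lemma 3.3 gives the diffeomorphism, which is linear in the $X$ variable. Since $\partial A$ and $X$ are connected, so is $\Sigma_f$.

(ii) Take $r=m$, and place $A$ in $\mathbb S^m$ by stereographic projection. Choose a defining function $\phi$ for $A$, and extend it to be constant along rays near $\mathbb S^m$. Then $\langle\nabla\phi(y),y\rangle=0$ on $\mathbb S^m$. The strict inequality required in Lemma 3.2 therefore survives polynomial approximation, and we define $f$ as before.

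The Hopf fibration is the sphere bundle of a vector bundle over $\mathbb S^m$. That vector bundle is trivial over the complement of a point, which gives the diffeomorphism. ∎

**Corollary 4.2.** (Unbounded topology) *The following hold for polynomial conical saddles of index $m$ on $\mathbb R^{2m}$.*

*(a) For each even $m\ge4$, the first Betti number of $\Sigma_f$ can be arbitrarily large.*

*(b) For each even $m\ge4$, there are infinitely many $f$ for which the manifolds $\Sigma_f$ are diffeomorphic but the pairs $(\mathbb S^{2m-1},\Sigma_f)$ are pairwise nonhomeomorphic.*

*(c) For each $m\ge8$ divisible by $4$, every finitely presented group occurs as $\pi_1(\Sigma_f)=\pi_1(D_f)$.*

*(d) Let $K$ be a finite connected complex and let $j\ge1$. For a suitable $m$, some $D_f$ is homotopy equivalent to the product of $K$ and a $j$-connected manifold.*

*Proof.* For even $m\ge4$ we may take $r=2$, so $A$ is a domain in $\mathbb R^3$. Handlebodies of large genus give (a).

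For (b), let $A$ be the exterior of the $(2,q)$ torus knot, with $q\ge3$ odd, placed in $\mathbb R^3$. Then $\Sigma_f\cong\mathbb S^1\times\mathbb S^1\times X$. The group $\pi_1(X)$ is cyclic, so the quotient of $\pi_1(D_f)$ by its center is $\mathbb Z/2*\mathbb Z/q$. These groups are distinct. Each hypersurface has only two sides, so infinitely many pairs occur.

For (c), take $r=4$. Then $X$ is simply connected. Embed in $\mathbb R^5$ a finite 2-complex with the given fundamental group, and let $A$ be a smooth regular neighborhood of it. The complex has codimension three, so $\pi_1(\partial A)=\pi_1(A)$.

For (d), let $A$ be a regular neighborhood of $K$ in a large $\mathbb R^{r+1}$, and let $m$ be a sufficiently large power of $2$. ∎

The projective hypersurfaces in Theorem 4.1 are diffeomorphic to $\partial A\times(X/\{\pm1\})$. We obtain the following consequence for Arnold's question.

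**Corollary 4.3.** (Hyperbolic projective hypersurfaces) *For each odd $k\ge3$, the closed connected embedded hyperbolic hypersurfaces of signature $(k,k)$ in $\mathbb{RP}^{2k+1}$ have infinitely many homotopy types, even among real algebraic hypersurfaces. In particular, the space of all of them has infinitely many connected components.*

**Example 4.4.** (The index along the level set does not count critical points) On $\mathbb R^8=\mathbb C^2\times\mathbb C^2$, take

$$Q(u,v)=\big(|u|^2-|v|^2,\ 2(\bar u_1v_1+\bar u_2v_2)\big)\in\mathbb R\times\mathbb C,$$

and let $A$ be a handlebody of genus $h$. The resulting polynomial has a Hessian of index $4$ at every nonzero point of its critical level set. But by (2.1), the group $C_2(f,\mathbf 0)$ has rank at least $h$. The local Morse inequalities [Ch] show that every sufficiently small Morse perturbation of $f$ has at least $h$ critical points of index $2$ near the origin.

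## 5. Restrictions in the simply connected case

Each manifold in Theorem 4.1 has the homology of a product with $\mathbb S^{m-1}$. We now show that the corresponding factorization of the Poincaré polynomial is forced in the simply connected case.

**Theorem 5.1.** (A sphere factor) *Let $f$ be an even conical saddle of index $m=k+1\ge3$ on $\mathbb R^{2m}$, and suppose that $\Sigma_f$ is simply connected. Over any field, the Betti numbers of $\Sigma_f$ satisfy*

$$b_k=2,\qquad b_i=b_{k-i}=b_{k+i}\quad\text{for }0<i<k.$$

*Thus its Poincaré polynomial is $(1+t^k)(1+b_1t+\dots+b_{k-1}t^{k-1}+t^k)$.*

*Proof.* Write $\Sigma=\Sigma_f$ and $\mathbb S=\mathbb S^{2k+1}$, and let $\mathbb F$ be the field. Let $U$ and $V$ be the components of $\mathbb S\setminus\Sigma$. They are simply connected by van Kampen's theorem. Put $\nu=\nabla f/|\nabla f|$, so that $\nu(-q)=-\nu(q)$. For $p\in\mathbb S$, define

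$$h_p(q)=\langle\nu(q),p\rangle,\qquad Y_p=\{q\in\Sigma\mid h_p(q)\ge0\}.$$

**Step 1: How $Y_p$ depends on $p$.** By Lemma 2.2, $d\nu(q)$ is an automorphism of $T_q\Sigma$. So $q$ is a critical point of $h_p$ exactly when

$$p=q\cos\theta+\nu(q)\sin\theta$$

for some $\theta$, and the critical value is then $\sin\theta$. Since $\Sigma=-\Sigma$, the value $0$ is regular whenever $p\notin\Sigma$.

Now let $p_0\in\Sigma$ and $p=p_0\cos\theta+\nu(p_0)\sin\theta$, with $\theta$ small. Because $\Sigma$ is embedded, the only critical points of $h_p$ with value near $0$ are $\pm p_0$. Their values are $\pm\sin\theta$. At $\theta=0$, their Hessians are the second fundamental forms up to sign. So they are nondegenerate of index $k$.

It follows from the Morse lemma with parameters that the pairs $(\Sigma,Y_p)$ form a locally trivial family over each of $U$, $\Sigma$ and $V$. Fix a small $\eta>0$, and let $\theta\ne0$ be much smaller. The set $\{h_p\ge-\eta\}$ is a neighborhood of $Y_{p_0}$ that is homotopy equivalent to it. This set is obtained from $Y_p$ by attaching one $k$-cell, since exactly one of the two critical values is negative.

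**Step 2: A spectral sequence.** Let

$$W=\{(p,q)\in\mathbb S\times\Sigma\mid h_p(q)<0\}.$$

The projection $W\to\Sigma$ is a bundle of open $(2k+1)$-balls, so

$$H^j_c(W)=0\quad\text{for }j\le2k.\tag{5.1}$$

For the other projection $\pi:W\to\mathbb S$, put $\mathcal H^j=R^j\pi_!\mathbb F$. The stalk of this sheaf at $p$ is $H^j(\Sigma,Y_p)$. The Leray spectral sequence reads

$$E_2^{a,j}=H^a(\mathbb S;\mathcal H^j)\ \Longrightarrow\ H_c^{a+j}(W).$$

The sets $U$, $\Sigma$ and $V$ are simply connected, so $\mathcal H^j$ is constant on each. It is therefore described by three vector spaces and two maps,

$$\mathcal H^j_U\leftarrow\mathcal H^j_\Sigma\rightarrow\mathcal H^j_V,$$

and its space of global sections is $\mathcal H^j_\Sigma$.

Apply the exact sequence of a triple to the cell attachment of Step 1. For $j\ne k,k+1$, both maps are isomorphisms, so $\mathcal H^j$ is a constant sheaf on $\mathbb S$. In the remaining degrees we get the exact sequence

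$$0\to\mathcal H^k_\Sigma\to\mathcal H^k_U\to\mathbb F\to\mathcal H^{k+1}_\Sigma\to\mathcal H^{k+1}_U\to0,\tag{5.2}$$

and the same sequence for $V$.

**Step 3: The lowest rows.** Suppose that $\mathcal H^j\neq0$ for some $j<k$, and take the least such $j$. This sheaf is constant, and its global sections survive to $E_\infty$. That contradicts (5.1). Hence

$$H^j(\Sigma,Y_p)=0\quad\text{for all }p\text{ and all }j<k.\tag{5.3}$$

Now $E_2^{0,k}$ survives as well, so $\mathcal H^k_\Sigma=0$. By (5.2), $\mathcal H^k$ is the extension by zero of constant sheaves of rank at most one on $U$ and on $V$. Thus $E_2^{2,k}$ is a direct summand of

$$H_c^2(\mathbb S\setminus\Sigma)\cong H^1(\Sigma)=0.$$

So $E_2^{0,k+1}$ also survives, and (5.1) gives $\mathcal H^{k+1}_\Sigma=0$. By (5.2), $\mathcal H^{k+1}=0$, and $\mathcal H^k$ has rank exactly one on both $U$ and $V$. Consequently

$$E_2^{i+1,k}=H_c^{i+1}(\mathbb S\setminus\Sigma)\cong H^i(\Sigma)\quad\text{for }0<i<k.$$

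**Step 4: The Betti numbers.** The rows above row $k$ come from constant sheaves, so they vanish outside columns $0$ and $2k+1$. Fix $0<i<k$. The only differential that can affect $E^{0,k+i}$ or $E^{i+1,k}$ is the one joining them. Both terms vanish at $E_\infty$ by (5.1), so this differential is an isomorphism. Hence

$$\dim H^{k+i}(\Sigma,Y_p)=b_i.$$

Take $p\notin\Sigma$. Then $\Sigma\setminus Y_p$ is the interior of $Y_{-p}$, and duality gives

$$H^{k+i}(\Sigma,Y_p)\cong H_{k-i}(Y_{-p}).$$

By (5.3), the map $H_{k-i}(Y_{-p})\to H_{k-i}(\Sigma)$ is bijective for $i\ge2$. For $i=1$ it is onto, and its source has dimension $b_1=0$. In both cases $b_{k-i}=b_i$. Poincaré duality gives $b_{k+i}=b_{k-i}$.

Finally, we have just seen that $H^{k-1}(Y_p)=0$, and Step 3 gives $H^{k+1}(\Sigma,Y_p)=0$. So the sequence

$$0\to H^k(\Sigma,Y_p)\to H^k(\Sigma)\to H^k(Y_p)\to0$$

is exact. Its first term has dimension one. So does its last term, because $H_k(Y_p)\cong H^k(\Sigma,Y_{-p})$. Therefore $b_k=2$. ∎

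**Corollary 5.2.** (Eight and sixteen variables) *Consider even conical saddles of index $m$ on $\mathbb R^{2m}$ with $\Sigma_f$ simply connected.*

*(a) If $m=4$, then $D_f$ is isotopic to the corresponding domain of a quadratic form.*

*(b) If $m=8$, the Poincaré polynomials of $\Sigma_f$ that occur are exactly*

$$(1+t^7)(1+\alpha t^2+\beta t^3+\beta t^4+\alpha t^5+t^7),\qquad\alpha,\beta\in\{0,1,2,\dots\}.$$

*Proof.* (a) Theorem 5.1, applied over all fields, shows that $\Sigma_f$ has the integral homology of $\mathbb S^3\times\mathbb S^3$. By the Mayer–Vietoris sequence and Alexander duality, the simply connected domain $D_f$ has the homology of $\mathbb S^3$.

Represent a generator of $\pi_3(D_f)$ by an embedded sphere. The complement in $D_f$ of its tubular neighborhood is a simply connected h-cobordism of dimension $7$, hence a product [Sm]. So $D_f$ is a tubular neighborhood of a smooth 3-sphere in $\mathbb S^7$. All such spheres are unknotted [Ha].

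(b) Theorem 5.1 shows that no other polynomial occurs. Conversely, take the boundary connected sum in $\mathbb R^8$ of a ball, $\alpha$ thickened 2-spheres and $\beta$ thickened 3-spheres, and apply Theorem 4.1(ii). ∎

## 6. Knotted saddles in four variables

For $m=2$, pulling back a simple closed curve by the Hopf map gives only unknotted tori. We use a different construction, which gives functions that are not even. Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\langle\cdot,\cdot\rangle$ be the real inner product.

**Lemma 6.1.** (Curvature of a screw surface) *Let $0<\omega<1$, and let $\gamma$ be a unit speed curve in $\mathbb C$. The radial projection to $\mathbb S^3$ of*

$$Z(s,t)=\big(e^{i\omega t}\gamma(s),\ e^{it}\big)$$

*is an immersion. Its second fundamental form is nondegenerate and indefinite exactly where*

$$(|\gamma|^2)''<\frac2{1-\omega^2}.\tag{6.1}$$

*Proof.* The vectors $Z,Z_s,Z_t$ are independent. They have a common normal $\xi$ whose first component is $ie^{i\omega t}\gamma'$. Up to a nonzero factor, the second fundamental form has entries

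$$
\begin{aligned}
\langle\xi,Z_{ss}\rangle&=\langle i\gamma',\gamma''\rangle,\\
\langle\xi,Z_{st}\rangle&=\omega,\\
\langle\xi,Z_{tt}\rangle&=\langle\xi,Z_{tt}+Z\rangle=(1-\omega^2)\langle i\gamma',\gamma\rangle.
\end{aligned}
$$

Since $\gamma''$ is parallel to $i\gamma'$, the determinant is $(1-\omega^2)\langle\gamma,\gamma''\rangle-\omega^2$. Now use $(|\gamma|^2)''=2+2\langle\gamma,\gamma''\rangle$. ∎

**Theorem 6.2.** (Knotted saddles) *For each $q\ge3$ there is a conical saddle $f$ of index $2$ on $\mathbb R^4$ with the following properties.*

*(a) $D_f$ is a tubular neighborhood of the $(q-1,q)$ torus knot. In particular, $\Sigma_f$ is a knotted embedded torus in $\mathbb S^3$ with negative extrinsic curvature.*

*(b) $f$ is unbounded above on every two-dimensional affine space.*

*Proof.* Put $\omega=(q-1)/q$ and $\delta=2/q$. Then

$$1-\omega^2=\frac2q-\frac1{q^2}<\delta<\sin\frac\pi q.\tag{6.2}$$

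Consider the solid torus

$$\mathcal T=\big\{(e^{i\omega t}z,\ e^{it})\ \big|\ |z-1|\le\delta,\ t\in\mathbb R/2\pi q\mathbb Z\big\}.$$

Over each point $e^{it}$ it has $q$ discs of radius $\delta$. Their centers form a regular $q$-gon with side $2\sin(\pi/q)$, so the discs are disjoint by (6.2). Radial projection is injective on $\mathbb C\times\mathbb S^1$. It therefore maps $\mathcal T$ onto a tubular neighborhood $D\subset\mathbb S^3$ of the $(q-1,q)$ torus knot.

The boundary of $\mathcal T$ is the surface of Lemma 6.1 for $\gamma(s)=1+\delta e^{is/\delta}$. Here

$$(|\gamma|^2)''=-\frac2\delta\cos\frac s\delta\le\frac2\delta<\frac2{1-\omega^2}.$$

Choose a smooth function $\psi$ on $\mathbb S^3$ that has $0$ as a regular value and satisfies $D=\{\psi\le0\}$. Put $f(x)=|x|^3\psi(x/|x|)$. Lemmas 6.1 and 2.2 show that $f$ is a conical saddle of index $2$. This proves (a).

For (b), suppose that $f\le0$ on a two-dimensional subspace $L$. Since $f>0$ on $(\mathbb C\setminus\{0\})\times\{0\}$, the subspace $L$ is a graph over the second coordinate. It thus gives a section of $\mathcal T\to\mathbb S^1$. This map factors through the connected $q$-fold covering of $\mathbb S^1$, which has no section.

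So every $L$ contains a vector $v$ with $f(v)>0$. For any $x$, homogeneity gives $f(x+sv)\to+\infty$ as $s\to+\infty$. ∎

By (b), the set $S\cap\mathrm{lev}_{\ge l}f$ is unbounded for every level $l$ and every affine plane $S$. The flat linking circles sought in [Pa] do not exist for this saddle. This does not conflict with the superlinear convergence theorem there, which assumes a nondegenerate critical point.

The choice of knots in Theorem 6.2 is forced by the symmetry of the construction.

**Proposition 6.3.** (No other symmetric knots) *Let $2\le p<q$ be coprime, and let the circle act on $\mathbb S^3$ by $(e^{ipt},e^{iqt})$. Suppose that an invariant tubular neighborhood of a regular orbit has a boundary of negative extrinsic curvature. Then $q=p+1$.*

*Proof.* Put $\omega=p/q$ and $\lambda=1/(1-\omega^2)$. The boundary is a surface as in Lemma 6.1. The closed curve $\gamma$ bounds a disc in $\mathbb C\setminus\{0\}$, and it is disjoint from its rotation by $2\pi/q$.

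Write $\gamma=Re^{i\varphi}$, $u=R^2$ and $a=\min R>0$. By (6.1), for all $s$ and $h$,

$$a^2\le u(s+h)\le u(s)+u'(s)h+\lambda h^2.$$

Minimizing over $h$ gives $u'^2\le4\lambda(u-a^2)$, that is,

$$R'^2\le\lambda(1-a^2/R^2).$$

The right side is less than $1$ when $R<a/\omega$. Since $R^2\varphi'^2=1-R'^2$, the angle $\varphi$ is strictly monotone on every arc in this region.

Take the maximal such arc through a point where $R=a$. The curve $\gamma$ does not wind around $0$, so both ends of this arc lie on the circle $R=a/\omega$. Define $\alpha\in[0,\pi/2]$ by $\sin^2\alpha=\lambda(1-a^2/R^2)$. Then $|\varphi'|\ge|R'|\cot\alpha/R$ wherever $R>a$. Each half of the arc passes through all radii between $a$ and $a/\omega$. Along the whole arc, $\varphi$ therefore changes by at least

$$2\int_a^{a/\omega}\cot\alpha\,\frac{dR}R=2\int_0^{\pi/2}\frac{\cos^2\alpha}{\lambda-\sin^2\alpha}\,d\alpha=\pi(1-\omega).$$

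If $q-p\ge2$, this is at least $2\pi/q$. Lift the arc to the half-plane $\{(\log R,\varphi)\mid R\le a/\omega\}$. Its endpoints interlace with, or meet, those of its translate by $2\pi/q$. The two arcs must then intersect, which is a contradiction. ∎

## 7. Conclusion and conjectures

For saddle points of mountain pass type, the curvature of a conical level set determines its shape. We have shown that this fails at index $m$ in $2m$ variables whenever $m$ is even. The level set can be knotted when $m=2$. Its topology is unbounded for larger even $m$, even for polynomials. A level set method for degenerate saddle points therefore needs a global hypothesis, or linking sets more general than affine sections.

We have not settled the following questions.

- For odd $m\ge3$ we have $\rho(m)=1$, and Theorem 4.1 gives only one topological type. We conjecture that the Betti numbers of $\Sigma_f$ are bounded for each odd $m$.
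- Does Theorem 5.1 hold over $\mathbb Z/2$ without the assumption of simple connectivity?
- Are the $(q-1,q)$ torus knots and their mirror images the only knots that occur when no symmetry is assumed?
- Can every even conical saddle of index $2$ on $\mathbb R^4$ be deformed to a quadratic form through even conical saddles?
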